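# Optimal ERM Reformulations for Sparse AUC Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic hard thresholding for AUC maximization rests on an identity: once the class means are computed, the pairwise square loss becomes an ordinary empirical risk with one convex term per example. We ask how much must be precomputed to do the same for another loss. Consider $d$ binary features, $k$-sparse scorers, $n_+\le d^{1-\eta}$ minority examples and accuracy $\epsilon$. For every loss of bounded variation that is not a polynomial of degree at most three, the answer is $\Theta(d\min\{n_+,k\log d/\epsilon\})$ bits. If the loss is convex and the terms must be convex and bounded, it is $\Theta(d\min\{n_+,k\log d/\epsilon^2\})$. Thus a buffer of examples is an optimal convex reformulation, while nonconvex terms save a factor $1/\epsilon$. An exact reformulation needs $(1-o(1))n_+d$ bits, the size of the whole minority class, once the imbalance ratio is at most $1/3$.

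## I. Introduction

The area under the ROC curve (AUC) is a standard criterion for imbalanced classification [2]. Its empirical version averages over pairs of examples. Most stochastic solvers are designed for empirical risk minimization (ERM), where the objective averages over single examples.

Several methods bridge this gap. The works [3], [4] compare each example with a buffer of $m$ stored ones, at the price of an error of order $m^{-1/2}$. For the square loss, [5] stores covariance matrices, while [6]–[8] use auxiliary variables or class means. The auxiliary-variable approach extends to other convex losses through polynomial approximation [9].

Yang, Zhou, Lei and Ying [1] gave a particularly simple bridge. They compute the two class means before optimization starts, and rewrite the pairwise square loss exactly as a single sum of convex terms. No auxiliary variable remains, so stochastic hard thresholding applies directly.

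Could some other precomputed statistic do the same for the hinge loss, the logistic loss, or the AUC itself? It has been observed that class means and second moments do not determine the pairwise weights of such losses [10]. To our knowledge, general statistics have not been considered. Our contributions are as follows.

- We determine the smallest size of a precomputed summary, up to constant factors, when the minority class is polynomially smaller than the dimension. A bias-corrected buffer with error of order $1/m$ is optimal among all encodings.

- We prove that this improvement requires nonconvex terms. Among reformulations with bounded convex terms, the plain buffer is optimal for every convex loss other than a quadratic.

- For exact reformulations of imbalanced data we find the leading constant. We also show that a polynomial loss of degree $q$ needs a summary of order $d^{\lfloor q/2\rfloor}$ on large samples, up to a logarithm.

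The upper bounds apply known tools: Hoeffding's decomposition [11] and bounds for degenerate U-processes [12]. The main work is in the lower bounds. Our split of the features into queries and payload follows the lower bounds for private tables and itemset sketches in [13], [14]. Those bounds, however, concern summaries that *replace* the data. A reformulation still sees every example, and different arguments are needed.

**Outline of the paper.** Section II defines the problem and gives the constructions. Section III states the matching bounds, and Section IV applies them to common losses. All proofs are in the Supplementary Material.

## II. Problem Formulation and Proposed Reformulation

### A. Preliminaries

Write $[m]=\{1,\dots,m\}$, and let $\log$ be the natural logarithm. A data set $S$ consists of positive examples $a_1,\dots,a_{n_+}$ and negative examples $b_1,\dots,b_{n_-}$ in $\{0,1\}^d$, where $d\ge2$ and $n_+\le n_-$. Put $n=n_++n_-$. The imbalance ratio is $r=n_+/n$. Lower bounds for binary features also hold for every larger feature domain.

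Fix $R>0$ and a loss $\ell:(-R,R)\to\mathbb R$ with finite total variation $\|\ell\|_{TV}$. Its *degree* $q$ is the usual one if $\ell$ is a polynomial, and is $\infty$ otherwise. The objective is

$$F_S(w)=\frac1{n_+n_-}\sum_{i,j}\ell\big(w^\top(a_i-b_j)\big),$$

considered on

$$W(S)=\{w:\ \|w\|_0\le k,\ \ |w^\top(a_i-b_j)|<R\ \text{ for all } i,j\}.$$

The bound on the margins fixes the scale on which errors are measured. For $\ell(t)=\mathbb I[t\le0]$ we have $F_S=1-\mathrm{AUC}$, and the bound is no restriction.

**Definition of a reformulation.** An *$\epsilon$-reformulation of size $p$* consists of a summary map $S\mapsto s(S)\in\{0,1\}^p$ and functions $f_+,f_-$ such that

$$\widetilde F_S(w)=\frac1{n_+}\sum_i f_+(w;a_i,s(S))+\frac1{n_-}\sum_j f_-(w;b_j,s(S))\tag{1}$$

satisfies $|\widetilde F_S(w)-F_S(w)|\le\epsilon$ for every $S$ and every $w\in W(S)$. The maps may depend on $\ell,R,d,k,n_\pm,\epsilon$ and are otherwise arbitrary. Equation (1) is an ERM objective with terms $f_+/r$ and $f_-/(1-r)$.

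The reformulation is *$\Lambda$-convex* if, for every $S$, each function $f_\pm$ appearing in (1) is bounded in absolute value by $\Lambda$ on $W(S)$ and is convex on every segment in $W(S)$. Let $p(\epsilon)$ be the smallest size of an $\epsilon$-reformulation, and $p_\Lambda(\epsilon)$ the smallest size of a $\Lambda$-convex one.

For $\ell(t)=(1-t)^2$, Proposition 1 of [1] takes the class means $\bar a,\bar b$ as the summary and uses

$$f_+=\big(w^\top(a-\bar a)\big)^2+r\big(1-w^\top(\bar a-\bar b)\big)^2,$$

with the analogous $f_-$. This reformulation is exact, convex and bounded, and has size $O(d\log n)$.

**Objective and Challenges.** We want to determine $p(\epsilon)$ and $p_\Lambda(\epsilon)$. The summary need not determine $F_S$: the square-loss objective depends on the class covariances, which are never stored. Counting distinct objectives therefore gives no lower bound.

### B. Exact Reformulation

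**Proposition 1.**

(a) *Every loss has $p(0)\le n_+d$. If $\ell$ is convex and $\Lambda\ge\sup|\ell|$, then $p_\Lambda(0)\le n_+d$.*

(b) *If $q<\infty$, then $p(0)\le2d^{\lfloor q/2\rfloor}\lceil\log_2(n+1)\rceil$.*

Part (a) stores the minority class. Part (b) stores the moments of order up to half the degree. In particular, the class means suffice for cubic losses as well.

### C. The Anchor Reformulation

For a general loss we replace the two means by sampled anchors.

> **Algorithm 1: Anchor reformulation**
>
> **Input:** data $S$ and a number of anchors $m$.
>
> **Sample:** $\tilde a_1,\dots,\tilde a_m$ from the positives and $\tilde b_1,\dots,\tilde b_m$ from the negatives, uniformly and independently.
>
> **Output:** the anchors, of size $2md$, and the terms
> $$f_+(w;a)=\frac1m\sum_j\ell\big(w^\top(a-\tilde b_j)\big)-\frac1{m^2}\sum_{i,j}\ell\big(w^\top(\tilde a_i-\tilde b_j)\big),$$
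> $$f_-(w;b)=\frac1m\sum_i\ell\big(w^\top(\tilde a_i-b)\big).$$

The *plain buffer* uses the same $f_-$ and sets $f_+=0$. It is convex when $\ell$ is. The subtraction in Algorithm 1 generally destroys convexity.

**Proposition 2.** *There is an absolute constant $C$ such that, for every $S$, the expectation of $\sup_{w\in W(S)}|\widetilde F_S(w)-F_S(w)|$ is at most*

(a) $C\|\ell\|_{TV}\,k\log d/m$ *for Algorithm 1;*

(b) $C\|\ell\|_{TV}\sqrt{k\log d/m}$ *for the plain buffer.*

Each $S$ therefore has anchors that meet these bounds, and they serve as $s(S)$. The proposition also holds for real-valued features. For differentiable $\ell$, a minibatch gradient costs $O(d)$ per example when $m$ is at most both $d$ and the minibatch size.

## III. Size Analysis

The lower bounds need only one assumption.

**Assumption 1.** The degree of $\ell$ satisfies $q\ge4$.

Proposition 1(b) shows that some such assumption is necessary. Any convex function on $\mathbb R$ that is not a polynomial of degree at most two satisfies it for all large $R$.

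### A. General Reformulations

**Theorem 1.** *Let Assumption 1 hold and fix $\eta\in(0,1)$. There are $c,C>0$, depending only on $\ell,R,\eta$, such that for $d,n_+\ge C$, $5\le k\le d$ and $0<\epsilon\le c$,*

$$c\,d\min\Big\{n_+,\frac{k\log d}{\epsilon},d^{1-\eta}\Big\}\le p(\epsilon)\le C\,d\min\Big\{n_+,\frac{k\log d}{\epsilon}\Big\}.$$

The bounds match whenever $n_+$ or $k\log d/\epsilon$ is at most $d^{1-\eta}$. The third entry of the minimum cannot be deleted, because quartic losses have $p(0)=O(d^2\log n)$.

The lower bound also covers block objectives. Suppose the positions of the examples are partitioned into blocks in advance, with at most half of all positive–negative pairs lying inside a block. Then the bound holds even if each term is an arbitrary function of $w$, the summary and a whole block.

### B. Convex Reformulations

**Theorem 2.** *Let $\ell$ be convex and satisfy Assumption 1. Fix $\eta\in(0,1)$ and $\Lambda\ge\sup|\ell|$. There are $c,C>0$, depending only on $\ell,R,\eta,\Lambda$, such that for $d,n_+\ge C$, $5\le k\le d$ and $0<\epsilon\le c$,*

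$$c\,d\min\Big\{n_+,\frac{k\log d}{\epsilon^2},d^{1-\eta}\Big\}\le p_\Lambda(\epsilon)\le C\,d\min\Big\{n_+,\frac{k\log d}{\epsilon^2}\Big\}.$$

The idea of the proof is as follows. A suitable Jensen gap of $F_S$ equals $c_1(\pi_++\pi_-)+c_2\pi_+\pi_-$, where $\pi_\pm$ are frequencies in the two classes and $c_2>0$. Convex terms contribute nonnegatively to this gap. We show that if the summary is small, each class must contribute nearly its frequency times the corresponding partial derivative. The product $c_2\pi_+\pi_-$ is then counted twice, which contradicts accuracy. The square loss escapes because it has $c_2=0$.

### C. Exact Reformulations

**Theorem 3.** *Let $g\ge2$ be an integer with $q\ge2g$ and $k\ge2g+1$. For every integer $1\le m\le\min\{n_+,n_-/2\}$,*

$$p(0)\ge m\Big(d-2(g-1)\big\lceil(2m)^{1/(g-1)}\big\rceil-1\Big)-1.$$

*In particular, if $g$ is fixed, $r\le1/3$ and $n_+=o(d^{g-1})$, then $p(0)=(1-o(1))n_+d$.*

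For a polynomial of degree $q\ge4$ and $k\ge q+1$, take $g=\lfloor q/2\rfloor$ and let $m$ be a small multiple of $d^{g-1}$. This gives $p(0)=\Omega(d^{\lfloor q/2\rfloor})$ once $n_+\ge d^{g-1}$. Proposition 1(b) is therefore optimal up to its logarithm.

**Imbalance ratio and summary size.** The usual uniform bound on the sampling error of $F_S$ has order $\epsilon_n=\sqrt{k\log d/(rn)}$. Suppose that $\epsilon_n$ is small and $rn\le d^{1-\eta}$. Theorems 1 and 2 give

$$p(\epsilon_n)=\Theta\big(d\sqrt{rn\,k\log d}\big),\qquad p_\Lambda(\epsilon_n)=\Theta(rnd).$$

Even at this accuracy, a bounded convex reformulation needs as many bits as a constant fraction of the minority class. Neither order depends on the size of the majority class.

## IV. Examples

The table assumes $R>1$, $k\ge5$, $r\le1/3$, $C\le n_+\le d^{1-\eta}$ and small $\epsilon$. It writes $V=k\log d$.

| Loss | Exact | Accuracy $\epsilon$ | Accuracy $\epsilon$, bounded convex terms |
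|---|---|---|---|
| Square [1] | $O(d\log n)$ | $O(d\log n)$ | $O(d\log n)$ |
| Hinge, squared hinge, logistic, exponential | $(1-o(1))n_+d$ | $\Theta(d\min\{n_+,V/\epsilon\})$ | $\Theta(d\min\{n_+,V/\epsilon^2\})$ |
| $1-\mathrm{AUC}$ | $(1-o(1))n_+d$ | $\Theta(d\min\{n_+,V/\epsilon\})$ | not applicable |

**Gene expression dimensions.** The leukemia data used in [1] have 7,129 features and classes of sizes 25 and 47. For binary data of this shape, the minority class occupies 178,225 bits. Theorem 3 with $g=2$ and $m=23$ shows that an exact reformulation needs at least 161,827 bits for any loss in the last two rows.

**Auxiliary variables.** For the exponential loss, $F_S(w)$ is a product of two single sums. One number that is recomputed for each $w$ therefore decouples it, yet no small summary computed in advance does. Our bounds concern precomputed summaries. They do not limit algorithms that refresh statistics during optimization or that sample pairs.

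## V. Conclusion

We determined how much precomputation turns a pairwise AUC objective into an ERM objective in high dimension. Among convex losses on $\mathbb R$, only quadratics admit an exact summary as small as the class means. For the others, the plain buffer is optimal among bounded convex reformulations, and a nonconvex correction saves a factor $1/\epsilon$.

We have not determined the exact constant for $r>1/3$, whether boundedness can be dropped from Theorem 2, or the optimal approximate sizes beyond $d^{2-\eta}$ bits.

## Supplementary Material

### A. Proof of Propositions 1 and 2

*Proof of Proposition 1.* For (a), store the positives and take $f_+=0$ and $f_-(w;b)=n_+^{-1}\sum_i\ell(w^\top(a_i-b))$.

For (b), let $M^\pm_u(w)$ be the class average of $(w^\top x)^u$. The binomial theorem expresses $F_S$ as a fixed linear combination of products $M^+_uM^-_v$ with $u+v\le q$. In each product, one index is at most $g=\lfloor q/2\rfloor$.

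For each class and each nonempty set of at most $g$ features, store the number of examples on which all those features equal one. These at most $2d^g$ counts determine the factor of lower order. The other factor is an average over single examples. ∎

*Proof of Proposition 2.* Let $P,Q$ be the empirical distributions of the classes, and $\tilde P,\tilde Q$ those of the anchors. The error $F_S-\widetilde F_S$ is the integral of $\ell(w^\top(a-b))$ against

$$(P-\tilde P)\otimes(Q-\tilde Q)\ \text{ in case (a)},\qquad (P-\tilde P)\otimes Q\ \text{ in case (b)}.$$

Both signed measures have total mass zero. If $t_0<t_1<\cdots$ are the margins of $w$ on $S$, then at these points

$$\ell(t)=\ell(t_0)+\sum_{j\ge1}\big(\ell(t_j)-\ell(t_{j-1})\big)\mathbb I[t>t_{j-1}].$$

At the cost of a factor $\|\ell\|_{TV}$, it thus suffices to treat the kernels $H(a,b)=\mathbb I[w^\top(a-b)>t]$.

On $u\ge k+1$ points, halfspaces with $k$-sparse normals cut out at most $d^k(eu/(k+1))^{k+1}$ subsets. Their VC dimension is therefore $V=O(k\log d)$. Part (b) follows from the standard bound $C\sqrt{V/m}$ on the expected uniform deviation over a VC class [15, Theorems 2.6.4 and 2.14.1].

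For (a), symmetrize first in $\tilde a$ and then in $\tilde b$. The expected supremum is at most

$$4m^{-2}\,\mathbb E\sup_H|\sigma^\top M_H\sigma'|,\qquad M_H=\big(H(\tilde a_i,\tilde b_j)\big)_{i,j},$$

where $\sigma,\sigma'$ are independent uniform sign vectors. Two applications of Khintchine's inequality give $\|\sigma^\top M\sigma'\|_{L^u}\le u\|M\|_F$ for $u\ge2$. The increments are therefore subexponential in the Frobenius metric.

By [15, Theorem 2.6.4], the matrices $M_H$ have an $mx$-net of size at most $(C/x)^{CV}$ for $0<x<1$. Chaining [15, Corollary 2.2.5] gives

$$\mathbb E\sup_H|\sigma^\top M_H\sigma'|\le C'm\int_0^1V\log(C/x)\,dx=O(mV).\qquad∎$$

### B. Proof of Theorem 1

We begin with three lemmas. Write $\Delta_h\ell(t)=\ell(t+h)-\ell(t)$.

**Lemma 1.** *If $q\ge\nu\ge1$, there are $t$ and $h>0$ with $\Delta_h^\nu\ell(t)\ne0$ and $[t-4h,t+(\nu+4)h]\subset(-R,R)$.*

*Proof.* A bounded function on an interval whose $\nu$th differences all vanish is a polynomial of degree less than $\nu$ [16]. Hence some $\nu$th difference, with its points in a compact subinterval, is nonzero. A difference with step $h$ is a linear combination of differences with step $h/2$ in the same subinterval. So $h$ can be made arbitrarily small. ∎

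The second lemma is the Kővári–Sós–Turán argument [17]. A *rectangle* is a set $\{A,A'\}\times\{B,B'\}$ with $A\ne A'$ and $B\ne B'$.

**Lemma 2.** *If $s:\mathcal C\times\mathcal C'\to\{0,1\}^p$ is constant on no rectangle, then $2^{p+1}\ge\min\{|\mathcal C|,|\mathcal C'|^{1/2}\}$.*

*Proof.* In one level set, let $x_B$ count the pairs with second entry $B$. Then $\sum_Bx_B(x_B-1)\le|\mathcal C|^2$. By Cauchy–Schwarz, $\sum_Bx_B\le|\mathcal C'|+|\mathcal C||\mathcal C'|^{1/2}$. The $2^p$ level sets cover $\mathcal C\times\mathcal C'$, which gives the claim. ∎

The third lemma supplies the query features.

**Lemma 3.** *For $0<\delta\le1/4$ there are integers $v_0\ge4$ and $z_0\ge2/\delta^2$ with the following property. For integers $v\ge v_0$ and $z\ge z_0$, put*

$$N=2^v,\qquad m_1=vz,\qquad L=\lceil16m_1/\delta^2\rceil.$$

*There are codebooks $\mathcal Q_1,\dots,\mathcal Q_L\subset\{\pm1\}^{m_1}$, each closed under negation and of size at most $N$, such that $\rho(x)=L^{-1}\sum_l\max_{\chi\in\mathcal Q_l}\langle\chi,x\rangle$ satisfies*

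(i) $\rho(x)\ge(1-\delta)\sqrt{2\log N}\,\|x\|_2$ *for all $x\in\{0,\pm1\}^{m_1}$ with $\|x\|_0\ge m_1/8$;*

(ii) $\rho(x)\le4\sqrt{\log N}\,\|x\|_2$ *for all $x\in\mathbb R^{m_1}$.*

*Proof.* Form each codebook from $N/2$ independent uniform sign vectors and their negatives.

For (i) we use Kolmogorov's lower bound [18, Lemma 8.1]. For $\gamma>0$ there are $y_0,y_1>0$ such that, for $x\in\{0,\pm1\}^{m_1}$ and uniform $\chi$,

$$\mathbb P\big(\langle\chi,x\rangle>y\|x\|_2\big)\ge\exp\big(-(1+\gamma)y^2/2\big)\quad\text{if } y_0\le y\le y_1\|x\|_2.$$

Take $\gamma=\delta/2$ and $y=(1-\delta/2)\sqrt{2\log N}$. Since $y^2/\|x\|_2^2\le12/z$, the conditions hold for large $v_0,z_0$. The probability is then at least $N^{-1+\delta/2}$.

A codebook contains no such word with probability at most $\exp(-N^{\delta/2}/2)$, which is at most $\delta/4$ for large $v_0$. By Hoeffding's inequality, more than $\delta L/2$ codebooks fail with probability at most $\exp(-L\delta^2/8)\le\exp(-2m_1)$. All the maxima are nonnegative. A union bound over $3^{m_1}$ vectors therefore proves (i) with probability greater than $1/2$.

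For (ii), let $\|x\|_2=1$. For $\theta>0$,

$$\mathbb E\exp\Big(\theta\max_{\chi\in\mathcal Q_l}\langle\chi,x\rangle\Big)\le N\exp(\theta^2/2).$$

Hence $\mathbb P(\rho(x)>2\sqrt{\log N})\le N^{-L}$. A $1/2$-net of the sphere has at most $5^{m_1}$ points, so $\rho\le2\sqrt{\log N}$ on the net with probability greater than $1/2$. Since $\rho$ is a seminorm, this implies (ii). ∎

**Parameters.** Each of the two main proofs specifies $\delta$ and a number $z_{\max}\ge z_0$. Consider integers

$$1\le K\le\frac{k-3}2,\qquad v_0\le v\le\frac\eta2\log_2d,\qquad z_0\le z\le z_{\max}.$$

Choose them to maximize $m=Kvz$ subject to $m\le\min\{n_+/8,d^{1-\eta}\}$. This is feasible for large $d$ and $n_+$. Raising one factor by one at most doubles the product, so

$$m\ge c\min\{n_+,\ z_{\max}k\log d,\ d^{1-\eta}\}.\tag{2}$$

Take the codebooks of Lemma 3, and put

$$D=\lfloor d/4\rfloor,\qquad \tau=\sqrt{\frac{2\log N}{m_1}}=\sqrt{\frac{2\log2}{z}}.$$

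Then

$$z_{\max}^{-1/2}\le\tau\le\delta,\qquad K\log N=\tau^2m/2.\tag{3}$$

**The data sets.** For matrices $A,B\in\{\pm1\}^{m\times D}$ we define a data set $S(A,B)$. Write $A_i$ for a row and $A^j$ for a column.

Each class has $m$ *types*, divided into $K$ groups of $m_1$. Each type is repeated $\lfloor n_\pm/m\rfloor$ times, so the types fill a fraction $\lambda_\pm\ge1/2$ of the class. The remaining examples are *blank*.

Feature $0$ equals one on the positives and zero on the negatives. It serves only to shift the margins. The positive class has the following private features.

- For each $j\in[D]$, a *payload feature* equals $(1+A_{ij})/2$ on type $i$.
- For each group and each word $\chi\in\bigcup_l\mathcal Q_l$, a *query feature* equals $(1-\chi_i)/2$ on the $i$th type of that group.

These features vanish on all other examples. The negative class has its own private features, defined in the same way from $B$. Each class uses at most $KLN=O(d^{1-\eta/2})$ query features, so $d$ features suffice for large $d$. Unused features are zero.

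**Queries.** A *query* is a tuple $(\xi^+,j_+,\xi^-,j_-)$, where $j_\pm\in[D]$ and each $\xi^\pm\in\{\pm1\}^m$ is a concatenation of $K$ codewords. Define

$$\pi_+=\frac{\lambda_+}{m}\sum_{i=1}^m\frac{1+\xi^+_iA_{ij_+}}2,\qquad \pi_-=\frac{\lambda_-}{m}\sum_{i=1}^m\frac{1+\xi^-_iB_{ij_-}}2.$$

**Lemma 4.** *Under Assumption 1 there are $c_1\in\mathbb R$ and $c_2>0$, depending only on $\ell$, with the following property. Each query has a linear functional $\mathcal L$, independent of $A$ and $B$, such that for $S=S(A,B)$,*

$$\mathcal LF_S=c_1(\pi_++\pi_-)+c_2\pi_+\pi_-.\tag{4}$$

*Moreover, $|\mathcal Lf|\le2\sup_{W(S)}|f|$, and $\mathcal Lf\ge0$ whenever $f$ is convex on the segments in $W(S)$.*

*Proof.* By Lemma 1, choose $t,h$ with $[t-2h,t+2h]\subset(-R,R)$ and $\Gamma=\frac14\Delta_h^4\ell(t-2h)\ne0$.

Let $u_\pm(x)$ be the sum of the $K$ query features of $\xi^\pm$, minus payload feature $j_\pm$ of the same class. On a positive of type $i$ we have $u_+=-(\xi_i^++A_{ij_+})/2$, and on a blank we have $u_+=0$. The negative class is analogous. Thus $u_\pm\in\{0,\pm1\}$, and $u_\pm$ is nonzero on a fraction $\pi_\pm$ of its class.

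Define $w(y_+,y_-)$ by $w^\top x=tx_0+y_+u_+(x)-y_-u_-(x)$. It has at most $2K+3\le k$ nonzero entries, and its margins are $t+y_+u_+(a)+y_-u_-(b)$. It therefore lies in $W(S)$ throughout the diamond $|y_+|+|y_-|\le2h$.

Let $\mathcal A_0$ evaluate a function at $(0,0)$. Let $\mathcal A_1$ average it over the four points $(\pm h,\pm h)$, and let $\mathcal A_2$ average it over the four vertices of the diamond. Jensen's inequality gives $\mathcal A_0f\le\mathcal A_1f\le\mathcal A_2f$ for convex $f$.

Put $\psi(y)=\frac12(\ell(t+y)+\ell(t-y))-\ell(t)$, so that $\Gamma=\frac12\psi(2h)-2\psi(h)$. Consider a pair with zero, one or two of $u_+(a),u_-(b)$ nonzero. Its loss under $\mathcal A_1-\mathcal A_0$ is $0$, $\psi(h)$ or $\frac12\psi(2h)$, respectively. Under $\mathcal A_2-\mathcal A_0$ it is $0$, $\frac12\psi(2h)$ or $\psi(2h)$. Hence

$$(\mathcal A_1-\mathcal A_0)F_S=\psi(h)(\pi_++\pi_-)+\Gamma\pi_+\pi_-,$$

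$$(\mathcal A_2-\mathcal A_0)F_S=\tfrac12\psi(2h)(\pi_++\pi_-).$$

Take $\mathcal L=\mathcal A_1-\mathcal A_0$ if $\Gamma>0$, and $\mathcal L=\mathcal A_2-\mathcal A_1$ if $\Gamma<0$. In both cases $c_2=|\Gamma|$. ∎

For a function $\Phi(A,B)$, its *mixed difference* on a rectangle is

$$\Phi(A,B)-\Phi(A',B)-\Phi(A,B')+\Phi(A',B').$$

If the summary is constant on the rectangle, the mixed difference of $\widetilde F_S(w)$ vanishes by (1).

*Proof of Theorem 1.* The upper bound follows from Propositions 1(a) and 2(a).

For the lower bound, take $\delta=1/4$ and $z_{\max}=c'/\epsilon$, where $c'$ is a small constant. By the Gilbert–Varshamov bound, there is a set $\mathcal C$ of at least $\exp(mD/8)$ sign matrices, any two of which differ in at least $mD/4$ entries.

Let $A\ne A'$ belong to $\mathcal C$. For some $j$, the vector $x=(A^j-A'^j)/2$ has at least $m/4$ nonzero entries. At least $K/7$ groups then contain at least $m_1/8$ of them. Choose the best codeword in each group. By Lemma 3(i), the resulting $\xi^+$ satisfies

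$$\langle\xi^+,x\rangle\ge\frac K7\cdot\frac34\sqrt{2\log N}\sqrt{\frac{m_1}8}\ge\frac{\tau m}{30}.$$

Thus $\pi_+(A)-\pi_+(A')\ge\lambda_+\tau/30$. For $B\ne B'$ in $\mathcal C$, choose the negative half of the query in the same way.

By (4), the mixed difference of $\mathcal LF_S$ is at least $c_2\lambda_+\lambda_-\tau^2/900$. By (3), this exceeds $8\epsilon$ when $c'$ is small. If the summary were constant on the rectangle, the mixed difference would be at most $8\epsilon$, since $|\mathcal L(F_S-\widetilde F_S)|\le2\epsilon$ at each corner. Lemma 2 now gives $p\ge\frac12\log_2|\mathcal C|-1$, and (2) completes the proof.

For block objectives, assign each block at random to one of two sides. In expectation, at least $1/8$ of all pairs have their positive on the first side and their negative on the second. Fix an assignment that achieves this. Place the positive types only on the first side and the negative types only on the second, leaving all other positions blank. Since $m\le n_+/8$, we obtain $\lambda_\pm\ge1/16$. No block depends on both $A$ and $B$, so the same proof applies. ∎

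### C. Proof of Theorem 2

The upper bound follows from Propositions 1(a) and 2(b). For the lower bound we use the data sets above. Put

$$G=1+2\Lambda+|c_1|+c_2,$$

and fix $\delta\le1/4$ with $44G\sqrt\delta<c_2/16$. Take $z_{\max}=\delta^4/(64\epsilon^2)$. By (3),

$$8\epsilon/\delta^2\le\tau\le\delta.\tag{5}$$

Suppose that a $\Lambda$-convex $\epsilon$-reformulation has size $p\le\delta^3mD/24$. By (2), it suffices to derive a contradiction. Some summary value $s$ is shared by a set $\mathcal F$ of at least $2^{2mD-p}$ pairs $(A,B)$.

**Step 1: A random query and a resampled data set.** Draw $(A,B)\in\mathcal F$, $j\in[D]$ and $l\in[L]$ uniformly and independently. In each group, choose the word of $\mathcal Q_l$ with the largest inner product with the corresponding part of $A^j$, breaking ties by a fixed rule. Concatenate these words to get $\xi^+$. Define $\xi^-$ from $B^j$ in the same way.

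We use the query $(\xi^+,j,\xi^-,j)$ throughout. Since the codebooks are closed under negation,

$$\pi_+(A)\ge1/4,\qquad\pi_-(B)\ge1/4.\tag{6}$$

Next we condition on a random set of rows, a device also used in correlation rounding [19]. Put $m'=\lceil(1-\delta)m\rceil$. Independently of the above, draw a uniform ordering of $[m]$ and a uniform $T\in\{0,\dots,m'-1\}$. Let $J$ consist of the first $T$ indices, and let $i$ be the next one. Then $m-T\ge\delta m$. The index $i$ is uniform on $[m]$, and given $J$ it is uniform outside $J$.

Draw $A'$ from the conditional law of $A$ given $(B,J,A_J)$, conditionally independently of everything else. Thus $(A',B)\in\mathcal F$ and $A'_J=A_J$. The query is not recomputed for $A'$. Write $U=(j,l,J,i,B,A_J)$.

For a type $\iota$ and a payload row $x$, let $\gamma_\iota(x)$ be $\mathcal Lf_+(\cdot\,;a,s)$, where $a$ is the positive example of that type and payload. Put

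$$\phi_\iota(x)=\xi^+_\iota x_j,\qquad e_\iota(x)=\gamma_\iota(x)-\tfrac12(c_1+c_2\pi_-)\big(1+\phi_\iota(x)\big).$$

Let $\phi,e$ be their values at $(\iota,x)=(i,A_i)$, and let $\phi',e'$ be their values at $(i,A'_i)$.

By Lemma 4 and $\Lambda$-convexity, $0\le\gamma_\iota\le2\Lambda$ on every row that occurs in $\mathcal F$. Also $\phi'\in\{\pm1\}$, so $\phi'(1+\phi')=1+\phi'$. Therefore

$$|e|,|e'|\le G,\qquad \phi'e'\le e'.\tag{7}$$

**Step 2: Consequence of accuracy.** The data sets $S(A,B)$ and $S(A',B)$ have the same summary. By (1) and (4), their values of $\mathcal L(\widetilde F_S-F_S)$ differ by

$$\frac{\lambda_+}{m}\sum_{\iota\notin J}\big(e_\iota(A_\iota)-e_\iota(A'_\iota)\big).$$

This difference is at most $4\epsilon$ in absolute value. Averaging over $i\notin J$ and using (5), we obtain

$$|\mathbb Ee-\mathbb Ee'|\le8\epsilon/\delta\le\delta\tau.\tag{8}$$

**Step 3: Correlation with the query.** Lemma 3(i) gives

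$$\mathbb E\phi=\frac1m\mathbb E\langle\xi^+,A^j\rangle\ge(1-\delta)\tau.\tag{9}$$

To bound $\mathbb E\phi'$, define $\mu_\iota=\mathbb E[A_{\iota j}\mid j,B,J,A_J]$ for $\iota\notin J$, and $\mu_\iota=0$ for $\iota\in J$.

The size of $\mathcal F$ implies $H(A\mid B)\ge(mD-p)\log2$. For any ordering of the rows, the nonnegative quantities

$$D\log2-H(\text{next row}\mid B,\text{earlier rows})$$

therefore sum to at most $p\log2$. A sign with mean $x$ has entropy at most $\log2-x^2/2$. Subadditivity of entropy over the columns now gives

$$\mathbb E\frac{\|\mu\|_2^2}{m-T}=\mathbb E\mu_i^2\le\frac{2p\log2}{m'D}\le\frac{\delta^3}8.$$

The index $l$ is independent of $(\mu,T)$. Apply Lemma 3(ii) in each group, followed by Cauchy–Schwarz and (3). The average of $|\langle\xi^+,\mu\rangle|$ over $l$ is then at most

$$4\sqrt{K\log N}\,\|\mu\|_2=\tau\sqrt{8m}\,\|\mu\|_2.$$

Since $m-T\ge\delta m$, it follows that

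$$|\mathbb E\phi'|=\Big|\mathbb E\frac{\langle\xi^+,\mu\rangle}{m-T}\Big|\le\tau\sqrt{\frac8\delta}\,\Big(\mathbb E\frac{\|\mu\|_2^2}{m-T}\Big)^{1/2}\le\delta\tau.\tag{10}$$

**Step 4: The information in the query.** Given $l$, the vector $\xi^+$ takes at most $N^K$ values. The chain rule along the ordering, together with (3), yields

$$\mathrm I(A_i;\xi^+\mid U)\le\frac{K\log N}{m'}\le\Big(\frac12+\delta\Big)\tau^2.$$

This mutual information is the relative entropy of the law of $(U,\xi^+,A_i)$ with respect to the law of $(U,\xi^+,A'_i)$.

Put $Y=\phi+\sqrt\delta\,e/G$ and $Y'=\phi'+\sqrt\delta\,e'/G$. Since $U$ determines $\xi^-$ and $\pi_-$, these are the same function of the two triples. The Donsker–Varadhan inequality gives

$$\tau(\mathbb EY-\mathbb EY')\le\Big(\frac12+\delta\Big)\tau^2+\log\mathbb E\exp\big(\tau(Y'-\mathbb EY')\big).\tag{11}$$

By (8)–(10), the left side is at least $(1-3\delta)\tau^2$.

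On the right side, $|\tau(Y'-\mathbb EY')|\le4\tau\le1$, and $\exp(x)\le1+x+x^2/2+|x|^3/4$ for $|x|\le1$. The logarithm is therefore at most

$$\frac{\tau^2}2\mathbb EY'^2+16\tau^3\le\tau^2\Big(\frac12+\frac{\sqrt\delta}G\mathbb E[\phi'e']+\frac\delta2+16\delta\Big).$$

Substituting in (11) gives $\mathbb E[\phi'e']\ge-20.5\,G\sqrt\delta$. By (7) and (8),

$$\mathbb Ee\ge\mathbb Ee'-\delta\tau\ge-21G\sqrt\delta.$$

The index $i$ is uniform and independent of $(A,B,j,l)$. Multiplying by $\lambda_+\le1$, we conclude that

$$\mathbb E\,\frac{\lambda_+}{m}\sum_{\iota=1}^m\gamma_\iota(A_\iota)\ \ge\ \mathbb E\big[(c_1+c_2\pi_-)\pi_+\big]-21G\sqrt\delta.\tag{12}$$

**Step 5: The contradiction.** The left side of (12) is the contribution of the nonblank positives to $\mathbb E\,\mathcal L\widetilde F_S$. The query was defined symmetrically, so the same argument gives (12) with the classes exchanged. The blanks contribute nonnegatively, by convexity. Adding these contributions and using (4) and (6), we get

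$$\mathbb E\,\mathcal L\widetilde F_S\ge\mathbb E\big[c_1(\pi_++\pi_-)+2c_2\pi_+\pi_-\big]-42G\sqrt\delta\ge\mathbb E\,\mathcal LF_S+\frac{c_2}{16}-42G\sqrt\delta.$$

Accuracy gives $\mathcal L\widetilde F_S\le\mathcal LF_S+2\epsilon$, and $\epsilon\le\delta$ by (5). Hence $c_2/16\le44G\sqrt\delta$, contrary to the choice of $\delta$. ∎

### D. Proof of Theorem 3

Put $\beta=\lceil(2m)^{1/(g-1)}\rceil$ and $D=d-2(g-1)\beta-1$. We may assume $D\ge1$.

Call $m$ positives and $2m$ negatives *active*. Within each class, give the active examples distinct addresses in $[\beta]^{g-1}$. Encode each address coordinate by $\beta$ indicator features private to that class. Feature $0$ again indicates the positive class.

The remaining $D$ features are shared by the two classes. On the active examples they hold arbitrary matrices $A\in\{0,1\}^{m\times D}$ and $B\in\{0,1\}^{2m\times D}$. Inactive examples vanish outside feature $0$.

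Consider a rectangle. Choose an active positive whose rows $a,a'$ in $A,A'$ differ, and an active negative whose rows $b,b'$ in $B,B'$ differ. Take $t,h$ from Lemma 1 with $\nu=2g$. There is $v\in\{0,h\}^D$, with at most two nonzero entries, such that

$$|v^\top(a-a')|=|v^\top(b-b')|=h.$$

Indeed, if some column distinguishes both pairs of rows, use that column. Otherwise use one distinguishing column for each pair.

On the rectangle, $v^\top(a-b)$ takes the values $y,\,y+h,\,y+h,\,y+2h$ for some $|y|\le2h$. The two extreme values occur at opposite corners.

The two chosen examples together have $2g-2$ nonzero address features. For a subset $E$ of these features, define $w_E$ as follows.

- Feature $0$ has weight $t-y$.
- The shared features have weights $v$.
- A feature in $E$ has weight $h$ if it belongs to the positive class, and $-h$ otherwise.
- All other weights are zero.

This vector has at most $2g+1$ nonzero entries, and all its margins lie in $[t-4h,t+(2g+2)h]$. It thus belongs to $W(S)$ for all four data sets.

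In the sum $\sum_E(-1)^{|E|}F_S(w_E)$, every pair that lacks one of the $2g-2$ features cancels. Only the chosen pair survives, so

$$\sum_E(-1)^{|E|}F_S(w_E)=\frac1{n_+n_-}\Delta_h^{2g-2}\ell\big(t-y+v^\top(a-b)\big).$$

The mixed difference of this expression is $\pm\Delta_h^{2g}\ell(t)/(n_+n_-)\ne0$. Hence the summary of an exact reformulation is constant on no rectangle. Lemma 2, with $|\mathcal C|=2^{mD}$ and $|\mathcal C'|=2^{2mD}$, gives $p(0)\ge mD-1$.

If $r\le1/3$, we may take $m=n_+$. If also $n_+=o(d^{g-1})$, then $D=(1-o(1))d$, and Proposition 1(a) gives the matching upper bound. ∎
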